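\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathbb L}
\newcommand{\lam}{\lambda}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{The worst-case order of linearizations for the quadratic
two-parameter matrix polynomial is $2n+\Theta(n^{1/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The usual linearizations of an $n\times n$
quadratic two-parameter matrix polynomial $Q(\lam,\mu)$ have order $3n$.
For every such polynomial over $\C$ we construct a vector space of pencils
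of order at most $2n+O(n^{1/3})$ that contains linearizations of $Q$. When
$\det Q\not\equiv0$, we determine exactly which of its members are
linearizations. The bound is optimal up to the implied constant: certain
singular homogeneous polynomials need order $2n+\Omega(n^{1/3})$. If the
quadratic part of $Q$ has nonzero determinant, order $2n+1$ suffices, and
this is sharp for $n\ge2$. The results give smaller linearizations for the
quadratic two-parameter eigenvalue problem.\\

\noindent\textbf{Key words:} two-parameter matrix polynomial,
linearization, ansatz space, Kronecker form, quadratic two-parameter
eigenvalue problem\\

\noindent\textbf{AMS classification:} 15A22, 15A23, 15A18, 65F15

\section{Introduction}

Let
\begin{equation}\label{Q}
Q(\lam,\mu)=\lam^2A_{20}+\lam\mu A_{11}+\mu^2A_{02}
+\lam A_{10}+\mu A_{01}+A_{00},
\end{equation}
where $A_{ij}\in\C^{n\times n}$, and let
$H=\lam^2A_{20}+\lam\mu A_{11}+\mu^2A_{02}$ be its \emph{leading form}.
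Spectral problems for $Q$ are commonly solved by passing to a
linearization, a pencil that is unimodularly equivalent to $\diag(Q,I)$.
The order of this pencil governs the cost. For instance, the system
$Q_1x_1=0$, $Q_2x_2=0$ leads to generalized eigenvalue problems whose size
is the product of the two orders.

Vector spaces of linearizations were introduced for one parameter by
Mackey et al.\ \cite{MMMM}. Adhikari \cite{Adh} defined a two-parameter
analogue consisting of pencils of order $3n$, and his main theorem gives a
sufficient condition for such a pencil to be a linearization. Bist and
Behera \cite{BB} carried that theorem over to Newton bases. The
linearization of Muhi\v c and Plestenjak \cite{MP} also has order $3n$, as
does the one obtained from the uniform representations of Boralevi et
al.\ \cite{BDDHP}. Hochstenbach et al.\ \cite{HMP} found smaller ones when
some coefficients vanish. By Dixon's theorem, made constructive by
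Plestenjak \cite{Ple}, $\det Q$ is the determinant of a pencil of order
$2n$, but such a pencil need not be a linearization of $Q$. To our
knowledge, $3n$ is the smallest published order that applies to every $Q$.

In this paper we replace the vector $(\lam,\mu,1)^T$ in the ansatz of
\cite{Adh} by a matrix adapted to $H$. Write $\ell(Q)$ for the least order
of a linearization of $Q$, and put $s=n-\rank H$, where ranks of polynomial
matrices are taken over $\C(\lam,\mu)$. We prove that
\[
\ell(Q)\le 2n+\min\bigl\{1+s,\ 17\lceil(2n)^{1/3}\rceil\bigr\}
\quad\mbox{for every }Q,
\]
and that for every $n\ge200$ some singular homogeneous $Q$ has
\[
\ell(Q)\ge 2n+\tfrac1{512}\lfloor(n/200)^{1/3}\rfloor .
\]
The lower bound concerns all linearizations, whether or not they come from
an ansatz. For $\det Q\not\equiv0$ we also replace the sufficient condition
of \cite{Adh} by a necessary and sufficient one.

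\section{Small linearizations for quadratic two-parameter matrix polynomial}

A \emph{pencil} is a matrix polynomial of degree at most one in $\lam,\mu$.
A \emph{form} is a homogeneous polynomial. A square matrix polynomial is
\emph{unimodular} if its determinant is a nonzero constant. We use the
definition of \cite{MP,Adh}, except that the order need not be a multiple
of $n$.

\begin{definition}
A $d\times d$ pencil $L$, $d\ge n$, is a \emph{linearization of order $d$}
of $Q$ if $PLR=\diag(Q,I_{d-n})$ for some unimodular $P$ and $R$.
\end{definition}

For an $r\times n$ matrix $B$ of linear forms put $\Lambda_B=\mat{B\\I_n}$.
Let $\LL_B(Q)$ be the vector space of all pencils $L$ of order $n+r$ with
\begin{equation}\label{ansatz}
L\Lambda_B=\alpha\mat{Q\\0}\quad\mbox{for some }\alpha\in\C .
\end{equation}
The choice $B=[\lam I_n\ \ \mu I_n]^T$ gives the pencils of \cite{Adh} with
ansatz vector $\alpha e_1$. Every other nonzero ansatz vector is reduced to
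this one there by a constant row transformation. The block elimination of
\cite{Adh} extends as follows.

\begin{theorem}\label{thm:space}
The pencils satisfying \eqref{ansatz} are
\begin{equation}\label{L}
L=\mat{W&\alpha Q-WB\\ Z&-ZB},
\end{equation}
where $W$ and $Z$ are $n\times r$ and $r\times r$ pencils whose parts
$W_1,Z_1$ of degree one satisfy $W_1B=\alpha H$ and $Z_1B=0$. If
$\alpha\ne0$ and $Z$ is unimodular, then $L$ is a linearization of $Q$, and
$\ker L=\Lambda_B\ker Q$ at every $(\lam,\mu)\in\C^2$. If
$\det Q\not\equiv0$, then $\LL_B(Q)$ contains no other linearizations.
\end{theorem}

\begin{proof}
Equation \eqref{ansatz} determines the last $n$ columns of $L$ from the
first $r$, as in \eqref{L}. The conditions on $W_1,Z_1$ say that these
columns have no quadratic terms. Now
\begin{equation}\label{tri}
L\mat{B&I_r\\I_n&0}=\mat{\alpha Q&W\\0&Z}.
\end{equation}
If $\alpha\neq0$ and $Z$ is unimodular, we multiply \eqref{tri} on the left
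by the unimodular matrix $\mat{\alpha^{-1}I&-\alpha^{-1}WZ^{-1}\\0&Z^{-1}}$
and obtain $\diag(Q,I_r)$. This also gives the kernel. Conversely, a
linearization has $\det L=c\det Q$ with a constant $c\neq0$. If
$\det Q\not\equiv0$, then \eqref{tri} gives $\alpha^n\det Z=\pm c$.
\end{proof}

For $B=[\lam I_n\ \ \mu I_n]^T$, the condition $Z_1B=0$ means that
$Z=Z_0+Y[\mu I_n\ \ {-\lam I_n}]$ with $Z_0\in\C^{2n\times2n}$ and
$Y\in\C^{2n\times n}$. The theorem of \cite{Adh} is the case $Y=0$,
$\alpha\det Z_0\ne0$.

\begin{corollary}\label{cor:3n}
Let $\det Q\not\equiv0$ and $B=[\lam I_n\ \ \mu I_n]^T$. Then \eqref{L} is
a linearization if and only if $\alpha\det Z_0\ne0$ and every linear
combination of the two $n\times n$ blocks $N_1,N_2$ of $Z_0^{-1}Y$ is
nilpotent.
\end{corollary}

\begin{proof}
A unimodular $Z$ has $\det Z_0\ne0$. In that case
$\det Z=\det Z_0\det(I_n+\mu N_1-\lam N_2)$, and the last factor is
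constant exactly when all the matrices $\mu N_1-\lam N_2$ are nilpotent.
\end{proof}

Let $\rho(H)$ be the least $r$ such that $H=AB$, where $A$ and $B$ are
$n\times r$ and $r\times n$ matrices of linear forms. Taking $\alpha=1$,
$W=A$ and $Z=I_r$ in Theorem \ref{thm:space} shows that
\begin{equation}\label{ellrho}
\ell(Q)\le n+\rho(H).
\end{equation}

\subsection{Construction of linearizations}

We first express $\rho(H)$ in terms of subspaces, in the spirit of the
correspondence between divisors and invariant subspaces in \cite{GLR}. Put
$V=V'=\C^n\oplus\C^n$ and $K=0\oplus\C^n\subset V$. Define $E,F:V\to V'$ by
\[
E(u,v)=(A_{20}u,\ A_{11}u-v),\qquad F(u,v)=(v,\ A_{02}u).
\]
Both maps are injective on $K$, and $EK\oplus FK=V'$. A complement $S$ of
$K$ is the graph of a matrix $M$, and $ES+FS$ is the column space of the
middle factor in
\begin{equation}\label{gram}
H=\mat{\lam I&\mu I}\mat{A_{20}&M\\A_{11}-M&A_{02}}\mat{\lam I\\ \mu I}.
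\end{equation}
A rank factorization of that factor gives
\begin{equation}\label{rhoS}
\rho(H)\le\dim(ES+FS)\quad\mbox{whenever }S\oplus K=V .
\end{equation}

For a subspace $W\subset V$ put
\[
\omega(W)=\dim W-\tfrac12\dim(EW+FW)\ge0 .
\]
Then $\omega(V)=n$. Since $EW+FW$ contains $E(K\cap W)\oplus F(K\cap W)$,
\begin{equation}\label{half}
\dim W-\dim(K\cap W)\ge\omega(W).
\end{equation}
The next definition does not involve $K$, so it also applies to each direct
summand of the pair $(E,F)$.

\begin{definition}
A \emph{family of defect $\delta$} consists of a vector space $N$ of
dimension $\lfloor\omega(V)\rfloor$ and a vector space $\Phi$ of linear
maps $N\to V$ such that
\begin{itemize}
\item[(F1)] $\dim(E\varphi N+F\varphi N)\le\dim N+\delta$ for all
$\varphi\in\Phi$;
\item[(F2)] for each $c\ge0$, the constructible set
$\{a\in N:\omega(\Phi a)\le c\}$ has dimension at most $c$.
\end{itemize}
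Here $\Phi a=\{\varphi a:\varphi\in\Phi\}$, and $\delta$ may be negative.
\end{definition}

The proof of the next lemma adapts the dimension count behind Kleiman's
transversality theorem \cite{Kle}.

\begin{lemma}\label{lem:move}
Suppose that $(E,F)$ is a direct sum of pairs $V_g\to V'_g$ that have
families of defects $\delta_g$. Then
\[
\rho(H)\le n+\sum_g\bigl(\delta_g+\omega(V_g)-\lfloor\omega(V_g)\rfloor\bigr).
\]
\end{lemma}

\begin{proof}
Let $N=\bigoplus N_g$ and $\Phi=\bigoplus\Phi_g$. Then (F1) holds with
$\delta=\sum\delta_g$. Since $\omega(\Phi a)=\sum\omega(\Phi_ga_g)$, each
set in (F2) is a finite union of products of such sets for the summands.
Hence (F2) holds too.

Consider the finitely many nonempty cones $\{a\ne0:\omega(\Phi a)=c\}$. The
projectivization of such a cone has dimension at most $c-1$. For $a$ in it,
the condition $\varphi a\in K$ has codimension at least $c$ in $\Phi$, by
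\eqref{half}. So the pairs $([a],\varphi)$ with $\varphi a\in K$ form a set
of dimension less than $\dim\Phi$. A generic $\varphi\in\Phi$ is therefore
injective, with $\varphi N\cap K=0$. Extend $\varphi N$ to a complement $S$
of $K$. Then
\[
\dim(ES+FS)\le\dim N+\delta+2(n-\dim N),
\]
and the claim follows from \eqref{rhoS} and $n=\sum\omega(V_g)$.
\end{proof}

A pair is \emph{regular} if some linear combination of its two maps is
invertible. For such pairs we use the known description of the subspaces
invariant under a commutant \cite{FHL}, and we derive the part that we
need.

\begin{lemma}\label{lem:reg}
Every regular pair has a family of defect $1$.
\end{lemma}

\begin{proof}
Replacing $E,F$ by two independent linear combinations does not change
$EW+FW$. So we may assume that $V'=V$, $E=I$ and $F=T$. Write
$V=\bigoplus V_i$, where $V_i=\C[t]/(f_i)$, $f_{i+1}\mid f_i$, and $T$ is
multiplication by $t$. Put $d_i=\deg f_i$ and
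$b=\lfloor\frac12(d_1-d_2+d_3-\cdots)\rfloor$, so that $0\le b\le d_1$. Let
$\Phi$ be the commutant of $T$, restricted to
\[
N=N_1\oplus V_2\oplus V_4\oplus\cdots,\qquad
N_1=\operatorname{span}\{1,t,\dots,t^{b-1}\}\subset V_1 .
\]
Then $\dim N=\lfloor\frac12\dim V\rfloor$. Also $\dim(N+TN)\le\dim N+1$,
which gives (F1).

The subspace $W=\Phi a$ contains $a$ and is invariant under the commutant.
The commutant contains $T$ and the projections onto the $V_i$. So
$W=\bigoplus W_i$ with ideals $W_i\subset V_i$. There are finitely many
such $W$, and $\omega(W)=\frac12\dim W$. For (F2) it is thus enough to show
that $\dim(N\cap W)\le\frac12\dim W$.

Put $w_i=\dim W_i$ and $c_i=d_i-w_i$. The commutant contains an injection
$V_{i+1}\to V_i$ and a surjection $V_i\to V_{i+1}$, so both $(w_i)$ and
$(c_i)$ are nonincreasing. Hence $\frac12(w_1-w_2+\cdots)$ is nonnegative
and is at least $b-\frac12(c_1-c_2+\cdots)\ge b-c_1$. The ideal $W_1$ is
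generated by a divisor of $f_1$ of degree $c_1$. Therefore
\[
\dim(N_1\cap W_1)=\max(0,b-c_1)\le\tfrac12(w_1-w_2+w_3-\cdots).
\]
Adding $w_2+w_4+\cdots$ to both sides finishes the proof.
\end{proof}

Next we describe the singular blocks. Let $R_d$ be the space of forms of
degree $d$ in $x,y$, with $R_{-1}=0$, and fix a sign $\sigma=\pm1$.
\begin{itemize}
\item For $\sigma=1$ put $X_m=R_{m-1}$. Forms act by multiplication.
\item For $\sigma=-1$ put $X_m=R_{m-1}^*$. Forms act by
$(g\psi)(p)=\psi(gp)$.
\end{itemize}
In both cases $\dim X_m=m$, and $R_f$ maps $X_m$ to $X_{m+\sigma f}$. The
\emph{block of sign $\sigma$ and weight $m$} is the pair
$(x,y):X_{m+\sigma}\to X_{m+2\sigma}$. Here $m\ge0$ if $\sigma=1$, and
$m\ge2$ if $\sigma=-1$. This block has $\omega=m/2$. By Kronecker's theorem
\cite[Chapter XII]{Gan}, a pair whose two images span the target is the
direct sum of a regular pair and such blocks.

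Blocks of nearly equal weights can be treated together. The proof of the
next lemma is given in the Appendix.

\begin{lemma}\label{lem:sing}
Consider a direct sum of blocks of one sign $\sigma$, with positive weights
$m_1,\dots,m_k$. Let $m$ be the least weight if $\sigma=1$ and the greatest
weight if $\sigma=-1$. This pair has a family of defect
\[
3+\frac{\sigma k}{2}+\sum_{j=1}^k\frac{|m_j-m|}{2m}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $Q$ be any polynomial \eqref{Q}, and let $s=n-\rank H$. Then there is a
matrix $B$ such that $\LL_B(Q)$ contains linearizations of $Q$ of order at
most
\[
2n+\min\bigl\{1+s,\ 17\lceil(2n)^{1/3}\rceil\bigr\}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:space} it suffices to bound $\rho(H)$. Let first $s=0$.
If $(\lam E+\mu F)(u,v)=0$, then multiplying by $[\lam I\ \ \mu I]$ gives
$H(\lam,\mu)u=0$. At a point where $H$ is invertible this forces $u=0$, and
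then $v=0$. So $(E,F)$ is regular, and Lemmas \ref{lem:move} and
\ref{lem:reg} give $\rho(H)\le n+1$.

For arbitrary $s$, choose $\mu_0$ with $\rank H(1,\mu_0)=n-s$. Choose a
constant matrix $C$ of rank $s$ with $H(1,\mu_0)+C$ invertible. Then
\[
\rho(H)\le\rho(H+\lam^2C)+\rho(-\lam^2C)\le n+1+s .
\]

For the second bound put $q=\lceil(2n)^{1/3}\rceil$, and take the Kronecker
decomposition of $(E,F)$. The weights sum to at most $2\omega(V)\le q^3$.
Blocks of weight $0$ have the family $N=0$, of defect $0$. We divide the
other blocks of each sign into groups. A block of weight $w\le q$ is
grouped according to $w$. A block of weight $w>q$ is grouped according to
\[
i=\bigl\lfloor\sqrt{q^3/w}\bigr\rfloor\in\{1,\dots,q-1\}.
\]
This gives at most $2(2q-1)$ groups. In a group of the second kind, all
weights lie in $(q^3/(i+1)^2,\,q^3/i^2]$. Since $(i+1)^2\le2iq$, they
exceed $q^2/(2i)$. In the notation of Lemma \ref{lem:sing} we thus have
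\[
\frac{|m_j-m|}{2m}\le\frac{2i+1}{2i^2}\le\frac3{2i}\le\frac{3m_j}{q^2}.
\]
These terms vanish for groups of the first kind, so their total is at most
$3q$.

Since $\dim V=\dim V'$, the two signs occur equally often. Blocks of weight
$0$ have sign $+1$, so the terms $\sigma k/2$ of the groups have a
nonpositive sum. The fractional parts in Lemma \ref{lem:move} are at most
$\frac12$. Lemmas \ref{lem:move}, \ref{lem:reg} and \ref{lem:sing} now give
\[
\rho(H)\le n+\tfrac32+\tfrac72\cdot2(2q-1)+3q\le n+17q .\qedhere
\]
\end{proof}

\noindent\textbf{Procedure to obtain linearizations of order at most
$2n+17\lceil(2n)^{1/3}\rceil$:}
\begin{enumerate}
\item Compute the Kronecker decomposition of $(E,F)$ and group its singular
blocks as above.
\item Take the families of Lemmas \ref{lem:reg} and \ref{lem:sing}, and
choose a generic $\varphi$ in their direct sum.
\item Extend $\varphi N$ to the graph of a matrix $M$. A rank factorization
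in \eqref{gram} gives $H=AB$.
\item Form \eqref{L} with any $\alpha\ne0$, with $W=\alpha A+W_0$ for any
constant $W_0$, and with any unimodular pencil $Z$ such that $Z_1B=0$. For
example, $Z$ may be any nonsingular constant matrix.
\end{enumerate}

\subsection{Optimality of the order}

For homogeneous polynomials, no linearization is smaller than the best one
of the form \eqref{L}.

\begin{lemma}\label{lem:hom}
If $Q=H$, then $\ell(Q)=n+\rho(H)$.
\end{lemma}

\begin{proof}
Let $L$ be a linearization of order $n+r$. Then $\rank L(0,0)=r$. After a
constant equivalence, $L=\mat{L_{11}&L_{12}\\L_{21}&I_r+L_{22}}$, where the
$L_{ij}$ are matrices of linear forms. Over the formal power series in
$\lam,\mu$, this matrix is equivalent to $\diag(\Sigma,I_r)$, where
\[
\Sigma=L_{11}-L_{12}(I+L_{22})^{-1}L_{21}.
\]
So $P\diag(\Sigma,I)=\diag(H,I)R$ with invertible power series matrices
$P,R$. At the origin this gives $P_{12}(0)=0$ and $R_{21}(0)=0$. Hence
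$P_{11}(0)$ and $R_{11}(0)$ are invertible. Comparing the terms of degrees
one and two in $P_{11}\Sigma=HR_{11}$, we find $L_{11}=0$ and
\[
H=-P_{11}(0)L_{12}\cdot L_{21}R_{11}(0)^{-1}.
\]
Thus $r\ge\rho(H)$. The reverse inequality is \eqref{ellrho}.
\end{proof}

\begin{example}\label{ex}
The bound $2n+1$ for $\det H\not\equiv0$ is attained for every $n\ge2$.
Take $Q=\lam^2I-\mu^2C$ with $C=\mat{0&1\\0&0}\oplus I_{n-2}$. A
factorization with $r\le n$ must have $r=n$, and it can be normalized to
$(\lam I+\mu X)(\lam I-\mu X)$ with $X^2=C$. Then $X$ preserves the
two-dimensional generalized null space of $C$ and is nilpotent on it. So
$X^2$ vanishes there, whereas $C$ does not. Hence $\ell(Q)=2n+1$.
\end{example}

The lower bound of order $n^{1/3}$ uses a classical fact about secant
varieties: $j\le k$ tangent spaces to the variety of $k\times k$ matrices
of rank one span at most $2kj-j^2$ dimensions. We build this dependence
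into the kernel of a quadratic matrix. A vector of forms of degree $d$ in
$\lam,\mu$ has $d+1$ \emph{coefficient vectors}, some of which may be zero.

\begin{lemma}\label{lem:block}
Let $k\ge1$, let $e\ge6k$ be even, and put $n_e=k(e+2)/2$. There is an
$(n_e-k)\times n_e$ matrix $G_e$ of quadratic forms, of full row rank,
whose homogeneous right null vectors have the following properties.
\begin{itemize}
\item[(a)] Those of degree less than $e$ are zero.
\item[(b)] Each one of degree $e$ has at least $k$ zero coefficient vectors.
\item[(c)] The coefficient vectors of any $j\le k$ of them of degree $e+1$
satisfy at least $j^2$ independent linear relations.
\end{itemize}
\end{lemma}

\begin{proof}
In degree $d$ we write $t^h$ for $\lam^h\mu^{d-h}$. Let
$\epsilon_1,\dots,\epsilon_k$ be the unit row vectors. Let $U$ be the
matrix of forms of degree $e$ with the rows
\begin{gather*}
t^h\epsilon_j,\qquad h\in\{0,3,6,\dots,6k\}\cup\{6k+2,6k+4,\dots,e\},
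\quad 1\le j\le k,\\
b_{ij}=t^{3i-2}\epsilon_j-t^{3k+3j-1}\epsilon_i,\qquad 1\le i,j\le k .
\end{gather*}
There are $n_e$ rows. Multiplying the rows of the first kind by $1$ and $t$
gives every $t^h\epsilon_j$ with $h\le e+1$, except those with
$h\in\{2,5,\dots,6k-1\}$. Modulo the vectors so obtained,
$tb_{ij}\equiv t^{3i-1}\epsilon_j$ and
$b_{ij}\equiv-t^{3k+3j-1}\epsilon_i$, and these are the missing ones. So
the $2n_e=k(e+2)$ rows of $\lam U$ and $\mu U$ form a basis of the rows of
degree $e+1$.

By Hilbert's syzygy theorem, the graded $\C[\lam,\mu]$-module of left null
vectors of $U$ is free. Its rank is $n_e-k$. By the previous paragraph it
vanishes in degrees $0$ and $1$, and in degree $2$ it has dimension
$3n_e-k(e+3)=n_e-k$. So it has a basis of quadratic rows, and we take these
as the rows of $G_e$.

Every right null vector of $G_e$ equals $Up$ for a rational vector $p$. The
matrix $U$ contains the blocks $\lam^eI_k$ and $\mu^eI_k$, so $p$ is
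polynomial whenever $Up$ is. This proves (a). If $p$ is constant, the
coefficients of $t^{3i-1}$, $1\le i\le k$, in $Up$ vanish. This proves (b).

Now let $p=\xi+t\eta$ with $\xi,\eta\in\C^k$, and let $1\le i\le k$. The
coefficients of $t^{3i-1}$ and $t^{3k+3i-1}$ in $Up$ are supported on the
$k^2$ rows of the second kind. Arranged as $k\times k$ matrices, they are
$\epsilon_i^T\eta^T$ and $-\xi\epsilon_i$. For $j$ choices of $p$, these
$2kj$ coefficient vectors lie in
$\C^k\otimes\mathcal Y+\mathcal X\otimes\C^k$, where $\mathcal X$ and
$\mathcal Y$ are the spans of the vectors $\xi$ and $\eta$. This space has
dimension at most $k^2-(k-j)^2=2kj-j^2$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:count}
Let $\tau\ge1$, $k=5\tau$ and $G=\bigoplus_{\nu=0}^{\tau-1}G_{6k+10\nu}$.
Suppose that $w_1,\dots,w_J$ are homogeneous right null vectors of $G$
whose coefficient vectors, all taken together, are linearly independent.
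Then
\[
J\le\frac{k\tau}2-\frac{\tau}{1024}.
\]
\end{lemma}

\begin{proof}
Put $m_\nu=6k+10\nu+2$ and $z_i=1+\deg w_i$. Block $\nu$ has $km_\nu/2$
columns, and $m_\nu+1\le8k$. For integers $z\ge1$ define
\[
\gamma(z)=\sum_{m_\nu\le z}\frac{km_\nu}2-\sum_{z_i\le z}z_i .
\]
Since $\sum_{z\ge a}\frac1{z(z+1)}=\frac1a$, we have
\begin{equation}\label{abel}
\frac{k\tau}2-J=\sum_{z\ge1}\frac{\gamma(z)}{z(z+1)} .
\end{equation}
Suppose that $z$ is not of the form $m_\nu-1$. By Lemma \ref{lem:block}(a),
the coefficient vectors of the $w_i$ with $z_i\le z$ lie in the blocks with
$m_\nu\le z$. Then $\gamma(z)$ is the codimension of their span in those
blocks, so $\gamma(z)\ge0$.

Fix $\nu$, and put $m=m_\nu$ and $g=\gamma(m-2)$. Let $j_0$ and $j_1$ count
the $w_i$ with $z_i=m-1$ and $z_i=m$, respectively. The coefficient vectors
of these $w_i$ lie in blocks $0,\dots,\nu$. Consider those linear
combinations of them that vanish in block $\nu$. They form a subspace of
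the earlier blocks, and this subspace meets the span of the coefficient
vectors of the shorter $w_i$ only in zero. So its dimension is at most $g$.
Lemma \ref{lem:block}(b) and (c) give
\begin{equation}\label{gap}
g\ge kj_0,\qquad g\ge\min(j_1,k)^2 .
\end{equation}

For the eight values $m-9\le z\le m-2$ we have $\gamma(z)\ge g$. Moreover
\[
\gamma(m-1)=g-(m-1)j_0\ge-7g,\qquad \gamma(m)\ge(k/2-j_0-j_1)m .
\]
If $g<k^2/16$, then \eqref{gap} gives $j_0<k/16$ and $j_1<k/4$, so that
$\gamma(m)\ge k^2/16$. As $g$ and $\gamma(m)$ are nonnegative, in all cases
\[
\sum_{z=m-9}^{m}\frac{\gamma(z)}{z(z+1)}
\ge\frac{g+\gamma(m)}{m(m+1)}\ge\frac{k^2/16}{64k^2}=\frac1{1024}.
\]
These $\tau$ ranges of $z$ are disjoint, and all other terms of
\eqref{abel} are nonnegative.
\end{proof}

\begin{theorem}\label{thm:main}
For $n\ge200$, the maximum of $\ell(Q)$ over all $n\times n$ polynomials
\eqref{Q} satisfies
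\[
2n+\tfrac1{512}\lfloor(n/200)^{1/3}\rfloor
\le\max_Q\ell(Q)\le 2n+17\lceil(2n)^{1/3}\rceil .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Put
$\tau=\lfloor(n/200)^{1/3}\rfloor$, and take $k$ and $G$ from Lemma
\ref{lem:count}. The matrix $G\oplus G^T$ is square, of order
$\sum_\nu k(m_\nu-1)\le8k^2\tau\le n$. So we can form the $n\times n$
polynomial
\[
Q=H=G\oplus G^T\oplus\lam^2I ,
\]
which has rank $n-k\tau$. Let $H=AB$ with inner dimension $r=\rho(H)$.

The Kronecker form of $B$ gives $n-\rank B$ homogeneous right null vectors,
one for each singular block with more columns than rows. Up to sign, their
coefficient vectors are distinct members of a basis of $\C^n$. These are
also null vectors of $H$. Since $G^T\oplus\lam^2I$ has full column rank,
they are supported on the columns of $G$. Lemma \ref{lem:count} gives
\[
\rank B\ge n-k\tau/2+\tau/1024 .
\]
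The same argument for $H^T=B^TA^T$ gives the same bound for $\rank A$. By
Sylvester's rank inequality,
\[
r\ge\rank A+\rank B-\rank H\ge n+\tau/512 .
\]
Lemma \ref{lem:hom} now gives the lower bound.
\end{proof}

\section{Small linearizations of two-parameter quadratic eigenvalue problem}

Let $Q_1,Q_2$ be polynomials \eqref{Q} of sizes $n_1,n_2$, whose leading
forms have ranks $n_1-s_1$ and $n_2-s_2$. We look for $(\lam,\mu)$ and
nonzero $x_1,x_2$ with
\begin{equation}\label{qep}
Q_i(\lam,\mu)x_i=0,\qquad i=1,2 .
\end{equation}
As in \cite{Adh}, a linearization of \eqref{qep} is a system $L_iw_i=0$ in
which each $L_i=A^{(i)}+\lam B^{(i)}+\mu C^{(i)}$ is a linearization of
$Q_i$. It is called \emph{singular} if the operator determinant
$\Delta_0=B^{(1)}\otimes C^{(2)}-C^{(1)}\otimes B^{(2)}$ is singular.

\begin{theorem}
Every problem \eqref{qep} has a linearization with
$L_i\in\LL_{B_i}(Q_i)$ of order at most
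$2n_i+\min\{1+s_i,\,17\lceil(2n_i)^{1/3}\rceil\}$. It has the same
eigenvalues as \eqref{qep}, and its eigenvectors are given by
$w_i=\Lambda_{B_i}(\lam,\mu)x_i$.
\end{theorem}

\begin{proof}
Apply Theorems \ref{thm:upper} and \ref{thm:space} to $Q_1$ and $Q_2$.
\end{proof}

The order of $\Delta_0$ thus drops from $9n_1n_2$ to at most
$(4+o(1))n_1n_2$ as $n_1,n_2\to\infty$. If $s_1=s_2=0$, it is at most
$(2n_1+1)(2n_2+1)$. The linearizations constructed in \cite{Adh} are shown
there to be singular. The next result shows that this depends only on
their order.

\begin{theorem}
A linearization of \eqref{qep} is singular whenever some $L_i$ has order
greater than $2n_i$.
\end{theorem}

\begin{proof}
Say that $L_1$ has order $d>2n_1$. Then $\det(\lam B^{(1)}+\mu C^{(1)})$ is
the part of degree $d$ of $\det L_1=c\det Q_1$, so it vanishes identically.
Choose a zero $(\lam_0,\mu_0)\ne(0,0)$ of $\det(\lam B^{(2)}+\mu C^{(2)})$.
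There are nonzero $w_i$ with $(\lam_0B^{(i)}+\mu_0C^{(i)})w_i=0$. We can
write $B^{(i)}w_i=\mu_0y_i$ and $C^{(i)}w_i=-\lam_0y_i$, and then
$\Delta_0(w_1\otimes w_2)=0$.
\end{proof}

In particular, if $Q_1$ is the polynomial of Example \ref{ex}, then every
linearization of \eqref{qep} is singular.

\section{Conclusions}

Adapting the ansatz to the leading form lowers the order of linearizations
from $3n$ to at most $2n+O(n^{1/3})$ for every quadratic two-parameter
matrix polynomial over $\C$. The exponent $1/3$ cannot be lowered. When the
leading form has nonzero determinant and $n\ge2$, the worst case is exactly
$2n+1$. Our examples for the exponent $1/3$ have $\det Q\equiv0$, and we
have not determined the worst case under the sole assumption
$\det Q\not\equiv0$. The constants have not been optimized. The
construction uses a Kronecker form, and we make no claim about its
numerical stability.

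\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:sing}.} Here
$V=\bigoplus_jX_{m_j+\sigma}$. Put $\kappa=\sum_jm_j/(2m)$. Then
$\omega(V)=\kappa m$, and the required defect is $3+\sigma\kappa$. Put
$b=\lfloor\kappa m\rfloor$ and $\varepsilon=\kappa m-b\in\{0,\frac12\}$.

\medskip\noindent\emph{The case $\sigma=-1$, $\kappa<2$.} Take $N=R_{b-1}$,
and let $\Phi$ consist of the maps $a\mapsto(a\chi_j)_j$ with
$\chi_j\in X_{m_j+b-2}$. Then $x\varphi N+y\varphi N$ is an image of $R_b$,
so (F1) holds with defect $1\le3-\kappa$. For $a\ne0$, the map
$\chi\mapsto a\chi$ is the transpose of an injective map, so it is onto.
Hence $\Phi a=V$, and (F2) follows.

\medskip\noindent\emph{The family in the remaining cases.} Put
$J=\lceil\kappa\rceil+1$ if $\sigma=1$, and $J=\lfloor\kappa\rfloor-1$ if
$\sigma=-1$. Then $J\ge1$, and $\theta=\sigma(J-\kappa)$ lies in $[1,2)$.
Write $b=c_1+\dots+c_J$ with nonnegative integers $c_i$ that differ by at
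most one. The integers $f_i=\sigma(m-c_i)$ are nonnegative and differ by at
most one, and
\begin{equation}\label{sumf}
\sum_if_i=\theta m+\sigma\varepsilon .
\end{equation}
Let $N=\bigoplus_iX_{c_i}$. Let $\Phi$ consist of all maps whose component
$X_{c_i}\to X_{m_j+\sigma}$ is the action of a form of degree
$f_i+|m_j-m|+1$. Then $x\varphi N+y\varphi N$ lies in an image of
$\bigoplus_iX_{c_i+\sigma}$. So (F1) holds with defect
$\sigma J=\sigma\kappa+\theta\le\sigma\kappa+3$.

For $a=(a_i)\in N$ put $U=U(a)=\sum_iR_{f_i}a_i\subset X_m$ and $u=\dim U$.
Property (F2) follows from two claims:
\begin{itemize}
\item[(A)] $\omega(\Phi a)\ge\kappa u$;
\item[(B)] the elements $a$ with a given $u$ form a set of dimension at
most $\kappa u$.
\end{itemize}

\noindent\emph{Proof of (A).} Put $U_j=R_{|m_j-m|}U\subset X_{m_j}$, so
that $\Phi a=\bigoplus_jR_1U_j$. The map $v\mapsto(yv,-xv)$ embeds $U_j$ in
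the kernel of the surjection $(x,y):R_1U_j\oplus R_1U_j\to R_2U_j$. Hence
\[
\omega(R_1U_j)=\dim R_1U_j-\tfrac12\dim R_2U_j\ge\tfrac12\dim U_j .
\]
Call $\dim Y/c$ the density of a subspace $Y\subset X_c$. Passing from $Y$
to $R_1Y$ does not lower the density. For $\sigma=1$ this follows from
$\dim R_1Y\ge\dim Y+1$, which holds for $Y\ne0$ because $xY\ne yY$. For
$\sigma=-1$ it follows from the case $\sigma=1$ and the inclusion
$R_1(R_1Y)^\perp\subset Y^\perp$. So $\dim U_j\ge m_ju/m$, and summing over
$j$ gives (A).

\medskip\noindent\emph{Proof of (B).} If $u=m$, the claim follows from
$\dim N\le\kappa m$. Let $u<m$.

For $l\ge1$ let $P_l$ be the pair $(x,y):R_{l-1}\to R_l$. A \emph{morphism}
of pairs consists of two linear maps that intertwine $x$ and $y$. A
morphism from $P_l$ amounts to a sequence $v_1,\dots,v_l$, the images of
the monomials, with $yv_i=xv_{i+1}$. The space of morphisms from $P_l$ has
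the following dimensions.
\begin{itemize}
\item[(i)] Into $P_{l'}$ it is $\max(0,l'-l+1)$, because
$v_i=x^{l-i}y^{i-1}g$ for a form $g$.
\item[(ii)] Into $(x,y):R_{m-1}^*\to R_{m-2}^*$ it is $m+l-1$, because the
$v_i$ are the rows of an $l\times m$ Hankel matrix.
\item[(iii)] Into a regular pair of size $D$ it is $D$. Indeed, after a
linear change of variables $x$ is invertible, and then $v_1$ is free and
determines the sequence.
\end{itemize}

Consider the Kronecker decomposition of $(x,y):U\to R_1U$. If $\sigma=1$,
every nonzero linear form acts injectively, so only blocks $P_l$ occur. If
$\sigma=-1$, the kernel of a nonzero linear form on $X_m$ is spanned by
evaluation at the zero of that form. A block of sign $-1$ would force $U$
to contain all these evaluations. They span $X_m$, so this contradicts
$u<m$. Thus the decomposition consists of blocks $P_{l_1},\dots,P_{l_h}$
and a regular pair of size $D$, with $D=0$ if $\sigma=1$. We have
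$u=D+\sum_\beta l_\beta$. There are finitely many choices of $D$ and the
$l_\beta$, and we fix one.

We first count the subspaces $U$. The summand $P_{l_\beta}$ is the image of
a nonzero morphism into $(x,y):X_m\to X_{m+\sigma}$, taken up to a scalar.
By (i) and (ii) it depends on at most $m-\sigma(l_\beta-1)-1$ parameters.
Let $U_0\subset U$ be the regular summand. After a linear change of
variables, $yv=xTv$ on $U_0$ for an operator $T$ on $U_0$. By induction
$y^iv=x^iT^iv$. The Cayley--Hamilton theorem then shows that the form
$\det(yI-xT)$ annihilates $U_0$. A nonzero form of degree $D<m$ has a
kernel of dimension exactly $D$ on $R_{m-1}^*$. So $U_0$ is determined by
such a form up to a scalar, and it depends on at most $D$ parameters.

Next we count the elements $a$ with a given $U$. Each $a_i$ defines a
morphism $g\mapsto ga_i$ from $P_{f_i+1}$ into $(x,y):U\to R_1U$, and this
morphism determines $a_i$. The images span $U$, so every $P_{l_\beta}$
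receives a nonzero morphism from some $P_{f_i+1}$. By (i),
$l_\beta\ge\min_if_i+1\ge\max_if_i$. By (i) and (iii), the element $a$ lies
in a vector space of dimension at most
$JD+\sum_\beta\sum_i(l_\beta-f_i)$.

Add the two counts and subtract $\kappa u$. By \eqref{sumf} and
$J-\kappa=\sigma\theta$, the result is
\[
(1+\sigma\theta)D+\sum_\beta\bigl[(1-\theta)(m-\sigma l_\beta)
+\sigma-1-\sigma\varepsilon\bigr].
\]
Here $\theta\ge1$, $l_\beta<m$ and $\sigma-1-\sigma\varepsilon\le0$, while
$D=0$ if $\sigma=1$. So every term is nonpositive. This proves (B) and the
lemma.\qed

\end{document}
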